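# Sparse Linear Bandits under Unknown Time-Varying Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic linear bandits on the unit ball of $\mathbb R^d$, where the reward vector has $s$ nonzero entries and the noise variance changes over time. Neither $s$ nor the variances are known. In terms of the total variance $V$ over $T$ rounds, the existing regret bound for this problem is $\tilde O((s\sqrt d+\mathrm{poly}(s))\sqrt V+\mathrm{poly}(s))$, which exceeds the lower bound by a factor of at least $\sqrt s$. We close this polynomial gap with an algorithm whose expected regret is $O(\sqrt{sdV\log T}+s\log^3(ed/s))$. It takes only $d$ as input and uses $O(d)$ time per round. For a constant variance $\sigma^2\ge 1/T$, the same algorithm attains the minimax regret $\Theta(\min\{T,\sigma\sqrt{sdT}\})$ with no logarithmic factor. We also show that the factor $\sqrt{\log T}$ cannot be removed in general: without sparsity, the minimax regret for $V\ge1$ and long horizons is $\Theta(d\sqrt{V\log T})$.

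## 1. Introduction

A linear bandit problem can be easy because few features matter, or because the observations are clean. Each benefit is well understood on its own. A known sparsity level $s$ reduces the regret from order $d\sqrt T$ to order $\sqrt{sdT}$, and a small total noise variance $V$ reduces it to order $d\sqrt V$, both up to logarithmic factors. The right amount of exploration depends on $s$ and on the variances, and a learner rarely knows either.

Can one algorithm collect both benefits in full, without being told the sparsity or the noise level? Does the total variance determine the regret, or does it matter when the noise arrives?

### 1.1 Main Results

We answer these questions for the variance-aware sparse linear bandit of Dai et al. (2023). The actions are vectors of length at most one, the reward vector is $s$-sparse, and the noise terms are independent with unknown variances $\sigma_1^2,\dots,\sigma_T^2$ that sum to $V$.

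First, we develop an algorithm with expected regret
$$O\Big(\sqrt{sd}\,\sum_k\sqrt{V_k}+s\log^3(ed/s)\Big),$$
where $V_k$ is the total variance of rounds $2^k,\dots,2^{k+1}-1$. The first term is always $O(\sqrt{sdV\log (2T)})$, and it is $O(\sigma\sqrt{sdT})$ for a constant variance $\sigma^2$. To our knowledge, the latter is the first bound of this order free of logarithms, even among algorithms that know $s$ and $\sigma$. The noise needs only finite variances, and the guarantee extends to approximately sparse reward vectors.

Second, we prove lower bounds. They show that the algorithm is optimal up to a constant factor in two settings: every sparsity level under a constant variance $\sigma^2\ge1/T$, and every nonincreasing variance sequence when $s=d\ge2$. In the second setting the minimax regret is of order
$$\min\{T,d\}+\sum_{t\le T}\min\{1,d\sigma_t/\sqrt t\}.$$
The timing of the noise therefore matters. Variances proportional to $1/t$ force a regret of order $d\sqrt{V\log T}$, so no regret bound can depend on $d$ and $V$ alone.

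The algorithm, *Error-Scaled Exploration* (ESE), perturbs its current best action by an amount equal to that action's own error. This choice balances exploration and exploitation for every sparsity and every noise level. The error is unknown, but testing its size is no harder than reducing it. ESE runs one such test per epoch and adjusts the perturbation accordingly.

### 1.2 Related Work

Sparsity and low variance have mostly been studied separately.

In the work on sparsity, Abbasi-Yadkori et al. (2012) obtained regret $\tilde O(\sqrt{sdT})$ for general action sets when $s$ is known. Salgia and Zhao (2023) obtained this order on the unit ball with a distributed algorithm that also uses $s$ and the noise level. For unknown $s$, Jin et al. (2024) proved $\tilde O(s\sqrt{dT})$, allowing adaptively chosen action sets. None of these bounds adapts to unknown variances.

In the work on variance, a line of results including Zhang et al. (2021) and Kim et al. (2022) led to the bound $\tilde O(d\sqrt V+d)$ of Zhao et al. (2023). It holds for general action sets and bounded martingale noise, and it does not benefit from sparsity.

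The closest work is Dai et al. (2023), which combines the two aspects on the unit sphere. Their method identifies large coordinates and runs a variance-aware linear bandit algorithm on them. With unknown variances its regret is $\tilde O((s\sqrt d+\mathrm{poly}(s))\sqrt V+\mathrm{poly}(s))$. We reduce the coefficient of $\sqrt V$ to $\sqrt{sd}$ and the additive term to $s$, up to logarithmic factors. Both are best possible.

Several components of ESE have precedents. The quadratic dependence of regret on estimation error goes back to Rusmevichientong and Tsitsiklis (2010). Salgia and Zhao (2023) estimate the norm of the reward vector and confine each update to a shrinking ball around the current estimate, with radii fixed in advance. Cutkosky et al. (2022) measure the error of a given action by repeating a single random orthogonal perturbation, which is the measurement in our test. Appendix A credits the remaining ingredients.

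## 2. Problem Formulation

In each round $t=1,\dots,T$, the learner plays an action $a_t\in\mathbb R^d$ with $\|a_t\|\le1$ and observes
$$y_t=\langle\theta,a_t\rangle+\eta_t .$$
All norms are Euclidean, and the unknown vector $\theta$ satisfies $\|\theta\|\le 1$. The noise terms are independent of each other and of the learner's internal randomness. They have mean zero and finite variances $\sigma_t^2$, and their distributions are otherwise arbitrary. The expected regret is
$$R(T)=\mathbb E\sum_{t=1}^T\big(\|\theta\|-\langle\theta,a_t\rangle\big).$$

The regret is zero if $\theta=0$. Otherwise, write $\mu=\|\theta\|$ and let $v=\theta/\mu$ be the optimal action. Every action satisfies
$$\mu-\langle\theta,a\rangle\ \ge\ \frac\mu2\|a-v\|^2,\qquad\text{with equality if }\|a\|=1. \tag{1}$$

For $s\in\{1,\dots,d\}$, let $\Delta_s$ be the norm of $\theta$ after its $s$ entries of largest magnitude are set to zero. Thus $\Delta_s=0$ exactly when $\theta$ is $s$-sparse. With the convention $\sigma_t=0$ for $t>T$, let
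$$K=\lfloor\log_2T\rfloor,\qquad V_k=\sum_{t=2^k}^{2^{k+1}-1}\sigma_t^2,\qquad V=\sum_{k=0}^KV_k,\qquad L=\log(ed/s).$$
The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

We describe the algorithm for $d\ge4$. It then plays only unit vectors, so its guarantee also holds when the action set is the unit sphere. For $d<4$, run it in $\mathbb R^4$ and drop the extra coordinates of each action. This amounts to padding $\theta$ with zeros and changes only the constants.

## 3. Error-Scaled Exploration

Section 3.1 explains the design of ESE, and Section 3.2 specifies it.

### 3.1 The Basic Structure of ESE

Epoch $k$ consists of rounds $2^k,\dots,2^{k+1}-1$. At its start, ESE holds a unit vector $u$ that estimates $v$, a number $m\in[0,1]$ that estimates $\langle\theta,u\rangle$, and a radius $\rho\in(0,1]$.

Suppose the learner perturbs $u$ by about $\rho$ throughout the epoch. By (1), the perturbations cost about $2^k\mu\rho^2$. A good sparse estimator then finds $v$ to a squared error of about
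$$\varepsilon^2=\frac{sdV_k}{4^k\mu^2\rho^2},$$
and this error costs about $2^k\mu\varepsilon^2$ in the next epoch. The two costs are equal when $\rho=\varepsilon$, and both are then $\sqrt{sdV_k}$. The condition $\rho=\varepsilon$ involves neither $s$ nor $V_k$, so it suffices to keep the radius close to the current error.

Each epoch has three stages. The *refinement* stage proposes a new direction, which is accepted only if it lies within a fixed multiple of $\rho$ from $u$. The *norm estimation* stage measures the mean reward of the resulting direction. The *test* stage compares its error with $\rho$. The radius shrinks if the error appears small and grows otherwise.

Any stage may give a wrong answer. The acceptance rule limits the damage, and later epochs repair it. A small constant failure probability per epoch is therefore enough, and no union bound over time is needed.

### 3.2 Detailed Description of ESE

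**Probing.** For unit vectors $u,\xi$ and $\rho\in(0,1]$, the routine $\mathrm{Probe}(u,\rho,\xi)$ uses two consecutive rounds $t,t+1$. It sets $x_\pm=2u\pm\rho\xi$, plays $x_+/\|x_+\|$ and then $x_-/\|x_-\|$, and returns
$$\frac{\|x_+\|y_t-\|x_-\|y_{t+1}}{2\rho}=\langle\theta,\xi\rangle+\zeta,\qquad \zeta=\frac{\|x_+\|\eta_t-\|x_-\|\eta_{t+1}}{2\rho}. \tag{2}$$
It thus measures $\theta$ along any direction while playing close to $u$.

**Sparse estimation.** The routine Sift repeatedly halves a set of candidate coordinates, keeping those that look largest. It summarizes each discarded block by one direction and measures $\theta$ along that direction afresh. A block without signal then contributes the noise of only one scalar estimate, while a block with signal is still recovered. This removes the need to know $s$ or to set a threshold.

Let $J=\lfloor\log_2d\rfloor+1$ and $d_j=\lfloor d/2^{j-1}\rfloor$, so that $d_J=1$ and $d_{J+1}=0$. We write $x_S$ for the vector $x$ with its entries outside $S$ set to zero.

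> **Algorithm 1:** $\mathrm{Sift}(u,m,\rho,n)$
>
> Set $\bar\theta=mu$ and $S_1=\{1,\dots,d\}$. For $j=1,\dots,J$, with $n_j=\lceil n/j^2\rceil$:
>
> 1. For $l=1,\dots,n_j$, draw $\xi_l$ with independent uniform entries $\pm1/\sqrt{d_j}$ on $S_j$ and zeros elsewhere. Let $q_l=\mathrm{Probe}(u,\rho,\xi_l)$.
> 2. Set $X^j=\bar\theta_{S_j}+\frac{d_j}{n_j}\sum_l(q_l-\langle\bar\theta,\xi_l\rangle)\,\xi_l$.
> 3. Let $S_{j+1}$ consist of the $d_{j+1}$ indices $i\in S_j$ with the largest $|X^j_i|$, breaking ties by index. Let $B_j=S_j\setminus S_{j+1}$.
> 4. Set $w_j=X^j_{B_j}/\|X^j_{B_j}\|$. If the norm is zero, take any unit vector supported on $B_j$.
> 5. Let $g_j$ be the average of $n_j$ calls to $\mathrm{Probe}(u,\rho,w_j)$.
>
> Return $z=\sum_jg_jw_j$.

**The epochs.** Let $k_0$ be the smallest integer with $2^{k_0}\ge16J$, and let $\mathrm{sign}(0)=1$.

> **Algorithm 2:** ESE
>
> Let $u_{k_0}$ be any unit vector, $m_{k_0}=0$ and $\rho_{k_0}=1$. Play $u_{k_0}$ in the first $2^{k_0}-1$ rounds. For $k=k_0,k_0+1,\dots$, with $n=2^k/16$:
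>
> 1. *Refinement.* Let $z=\mathrm{Sift}(u_k,m_k,\rho_k,n)$. If $z\ne0$ and $\|z/\|z\|-u_k\|\le512\rho_k$, set $\hat u=z/\|z\|$. Otherwise set $\hat u=u_k$.
> 2. *Norm estimation.* Play $\hat u$ until $2n$ rounds of the epoch remain, and let $\bar y$ be the average reward of these plays. Set $u_{k+1}=\mathrm{sign}(\bar y)\hat u$ and $m_{k+1}=\min\{1,|\bar y|\}$.
> 3. *Test.* Draw one uniformly random unit vector $\xi$ orthogonal to $\hat u$. Let $D$ be the average of $n$ calls to $\mathrm{Probe}(\hat u,\rho_k,\xi)$. The test *passes* if $\sqrt d\,|D|\le\rho_km_{k+1}$.
> 4. Set $\rho_{k+1}=\rho_k/4$ if the test passes, and $\rho_{k+1}=\min\{1,256\rho_k\}$ otherwise.

Since $J\le n$, Sift uses $4\sum_jn_j\le4(\pi^2n/6+J)\le12n$ rounds. Norm estimation therefore lasts at least $2n$ rounds. The rounds assigned to each step are deterministic. The algorithm needs $O(d)$ memory and $O(d)$ arithmetic operations per round. We have not optimized its numerical constants, and the constant in the regret bound is large.

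## 4. Performance Analysis

The following theorem bounds the regret of ESE for all horizons and sparsity levels at once.

**Theorem 4.1.** *In the setting of Section 2, for every $T\ge1$ and every $s\in\{1,\dots,d\}$, the regret of ESE satisfies*
$$R(T)\le C\left(\sum_{k=0}^K\min\big\{2^k,\sqrt{sdV_k}\big\}+s\log^3\frac{ed}{s}+\frac{T\Delta_s^2}{\|\theta\|}\right).$$
*In particular, if $\theta$ is $s$-sparse, then $R(T)\le C\big(\sqrt{sdV\log(2T)}+s\log^3(ed/s)\big)$.*

The last term in the first bound covers approximately sparse vectors. It is comparable to the regret of always playing the best $s$-sparse action.

We outline the proof here and give the details in Appendix B. Define the errors of the direction and of the reward estimate by
$$\varepsilon_k=\|v-\langle v,u_k\rangle u_k\|,\qquad \chi_k=m_k-\langle\theta,u_k\rangle .$$
Thus $\varepsilon_k\in[0,1]$ is the distance from $v$ to the line spanned by $u_k$. Let $\mathbb E_k$ and $\mathbb P_k$ denote expectation and probability given the history at the start of epoch $k$. In the three lemmas below, $n=2^k/16$.

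The first lemma bounds the error of Sift. Its noise term has no factor $\log(d/s)$, because the probes concentrate on fewer coordinates at each level.

**Lemma 4.2.** *The output of Sift in epoch $k$ satisfies*
$$\mathbb E_k\|z-\theta\|^2\le3\Delta_s^2+C\,\frac{sL^3}{n}\,\|\theta-m_ku_k\|^2+C\,\frac{sdV_k}{\rho_k^2n^2}.$$

The second lemma concerns the test. Its first bound does not involve the variances: however large the noise in the test rounds, it is unlikely to hide a large error.

**Lemma 4.3.** *Let $\mathcal G$ be the history just before the test in epoch $k$. Then*
$$\mu\varepsilon_{k+1}\,\mathbb P(\text{pass}\mid\mathcal G)\le\rho_km_{k+1},\qquad \mathbb E[dD^2\mid\mathcal G]\le2\mu^2\varepsilon_{k+1}^2+\frac{3dV_k}{\rho_k^2n^2}.$$

We combine the two lemmas through the potential
$$\Phi_k=\max\{\rho_k^2,\ \varepsilon_k^3/\rho_k\}.$$
It is at least $\max\{\rho_k^2,\varepsilon_k^2\}$, and it penalizes a radius that has fallen below the error. Let $\gamma_k=\min\{1,\sqrt{sdV_k}/2^k\}$.

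**Lemma 4.4.** *There are absolute constants $C,C_0$ such that, for every $k\ge k_0$,*
$$\mathbb E_k[\mu\Phi_{k+1}]\le\frac{\mu\Phi_k}{4}+C\Big(|\chi_k|+\gamma_k+\frac{\Delta_s^2}{\mu}+\mathbf 1\{2^k<C_0sL^3\}\Big).$$

Each round of epoch $k$ has regret $O(\mu\Phi_k+|\chi_k|)$. The potential contracts by a factor of four while the epoch length only doubles. Summing over epochs gives Theorem 4.1.

## 5. Lower Bounds on Regret

We now turn to the converse. The bounds hold for Gaussian noise and for policies that know $s$, $T$ and the entire variance sequence.

**Theorem 5.1.** *Let $1\le s\le d$, let $\sigma_1\ge\dots\ge\sigma_T>0$, and let $\eta_t\sim\mathcal N(0,\sigma_t^2)$. For every policy, the supremum of $R(T)$ over $s$-sparse $\theta$ with $\|\theta\|\le1$ is at least each of the following:*

(a) $\ \frac1{136}\min\{T,\ \sigma_T\sqrt{sdT}\}$;

(b) $\ \frac1{1650}\sum_{t=1}^T\min\{1,\ s\sigma_t/\sqrt t\}$, *provided $s\ge2$*;

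(c) $\ \frac18\min\{T,s\}$.

Part (a) has the familiar order for sparse bandits. We prove it for the ball by combining the arguments of Lattimore and Szepesvári (2020, Sections 24.2 and 24.3). Part (c) is the cost of learning $s$ numbers even without noise.

Part (b) is the new bound. Under a prior supported on the unit sphere, the information gained in round $t$ is at most a constant times that round's regret divided by $\sigma_t^2$. When the variance decays, information bought in early rounds is too expensive to cover later ones. The learner must then pay again at every time scale. The proofs are in Appendix C.

## 6. Minimax Rates

Let $R_s^*(\sigma_{1:T})$ be the minimax regret over $s$-sparse vectors in the unit ball and all noise distributions with the given variances. Let $R_s^*(V,T)$ be the minimax regret when the worst case also ranges over all variance sequences with sum at most $V$. We write $\asymp$ for equality up to absolute constants.

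**Theorem 6.1.** *The following hold, and ESE attains all the upper bounds.*

(i) *If $\sigma_t=\sigma$ for all $t$ and $\sigma^2T\ge1$, then*
$$R_s^*(\sigma_{1:T})\asymp\min\{T,\ \sigma\sqrt{sdT}\}.$$

(ii) *If $d\ge2$ and $\sigma_1\ge\dots\ge\sigma_T>0$, then*
$$R_d^*(\sigma_{1:T})\asymp\min\{T,d\}+\sum_{t=1}^T\min\{1,\ d\sigma_t/\sqrt t\}.$$

(iii) *If $s\ge2$, $V\ge1$ and $T\ge sdV$, then*
$$c\big(\sqrt{sdV}+s\sqrt{V\log T}\big)\le R_s^*(V,T)\le C\sqrt{sdV\log T}.$$
*In particular, $R_d^*(V,T)\asymp d\sqrt{V\log T}$ in this range.*

In cases (i) and (ii), knowing the sparsity, the horizon and the variances is worth at most a constant factor. The proof is in Appendix D.

## 7. Conclusion

We showed that sparsity and low noise can be exploited together on the unit ball, with no knowledge of either. Exploring at the scale of the current error gives the optimal polynomial dependence on $s$, $d$ and $V$. It is optimal up to constants for constant variance, and for dense problems with nonincreasing variances.

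Two logarithmic gaps remain. For $s\ll d$, the bounds in Theorem 6.1(iii) differ by a factor of order $\min\{\sqrt{d/s},\sqrt{\log T}\}$. The additive term exceeds its lower bound by $\log^3(ed/s)$, which matters only when $V<1$. Our analysis also relies on the geometry of the ball and on noise that does not react to the actions.

## Appendix A. Additional Related Work

**Adaptive sensing.** Repeatedly discarding unpromising coordinates is the principle of distilled sensing (Haupt et al., 2011) and sequential halving (Karnin et al., 2013). Haupt et al. (2011) and Malloy and Nowak (2014) showed that adaptive measurements can remove the logarithm of the dimension from sparse recovery. Sift combines this principle with a projection step to obtain a mean squared error bound that needs no tuning and no minimum signal strength.

**Self-correcting search.** Tolerating a constant error probability by backtracking is the idea behind noisy binary search (Feige et al., 1994). Stochastic trust-region methods also grow or shrink a radius according to unreliable tests and are analyzed through a potential (Blanchet et al., 2019).

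**Other bandit results.** For dense problems with a fixed noise level, a leading term of order $d\sqrt T$ without logarithms is known on ellipsoids (Zhang et al., 2025) and on all fixed compact action sets (arXiv:2612.23457). Jia et al. (2024) and He and Gu (2025) give variance-dependent lower bounds for contextual bandits. Carpentier and Munos (2012) and Ezer et al. (2026) study a different model in which the noise perturbs the parameter. Our use of the van Trees inequality to bound regret follows Keskin and Zeevi (2014).

## Appendix B. Analysis for ESE

The first $T$ actions do not depend on later noise. We may therefore set $\eta_t=0$ for $t>T$ and let epoch $K$ run to completion. We first record some elementary facts.

For nonzero vectors $x,y$, the triangle inequality gives
$$\Big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|y\|}. \tag{3}$$
Hence both actions of $\mathrm{Probe}(u,\rho,\xi)$ lie within $\rho$ of $u$. Since $\|x_\pm\|\le3$, the noise in (2) satisfies
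$$\mathbb E[\zeta\mid\text{past},\xi]=0,\qquad\mathbb E[\zeta^2\mid\text{past},\xi]\le\frac{3(\sigma_t^2+\sigma_{t+1}^2)}{\rho^2}. \tag{4}$$

**Lemma B.1.** *For every $k\ge k_0$:*

(a) $\|\theta-m_ku_k\|^2=\mu^2\varepsilon_k^2+\chi_k^2$.

(b) $\mu\|u_k-v\|^2\le2\mu\varepsilon_k^2+4|\chi_k|$.

(c) $\varepsilon_{k+1}\le\varepsilon_k+512\rho_k$.

(d) $\mathbb E_k\chi_{k+1}^2\le V_k/n^2$ *and* $\mathbb E_k|\chi_{k+1}|\le16\gamma_k$.

*Proof.* Part (a) is the decomposition along $u_k$ and its orthogonal complement.

For (b), recall that $m_k\ge0$. If $\langle\theta,u_k\rangle<0$, it follows that $|\langle\theta,u_k\rangle|\le|\chi_k|$. In either case,
$$\langle\theta,u_k\rangle\ge|\langle\theta,u_k\rangle|-2|\chi_k|=\mu\sqrt{1-\varepsilon_k^2}-2|\chi_k|\ge\mu-\mu\varepsilon_k^2-2|\chi_k|.$$
Now apply (1).

For (c), the vectors $u_{k+1}$ and $\hat u$ span the same line. Therefore
$$\varepsilon_{k+1}\le\|v-\langle v,u_k\rangle\hat u\|\le\varepsilon_k+\|\hat u-u_k\|.$$

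For (d), $|\chi_{k+1}|$ is the distance from $\langle\theta,\hat u\rangle\in[-1,1]$ to the projection of $\bar y$ onto $[-1,1]$. It is thus at most $\min\{2,|\bar y-\langle\theta,\hat u\rangle|\}$. The average $\bar y$ uses at least $n$ rounds of epoch $k$, which gives the first bound. By Jensen's inequality, $\mathbb E_k|\chi_{k+1}|\le\min\{2,\sqrt{V_k}/n\}\le16\gamma_k$. ∎

### B.1 Proof of Lemma 4.2

Write $\rho=\rho_k$ and $r=\theta-\bar\theta$, and define
$$\tau_j^2=\frac{j^2\|r\|^2}{n}+\frac{3j^4d_jV_k}{\rho^2n^2}.$$

**Errors at one level.** Condition on the history before level $j$, and fix $i\in S_j$. Then $X_i^j-\theta_i$ is the average of the $n_j$ independent terms
$$\big(d_j\xi_{l,i}\langle r,\xi_l\rangle-r_i\big)+d_j\xi_{l,i}\zeta_l .$$
The first part has mean zero and variance $\sum_{i'\in S_j\setminus\{i\}}r_{i'}^2\le\|r\|^2$. By (4), the second has mean zero, is uncorrelated with the first, and has variance $d_j\mathbb E\zeta_l^2$. The probes use disjoint rounds of epoch $k$, so $\sum_l\mathbb E\zeta_l^2\le3V_k/\rho^2$. Since $n_j\ge n/j^2$,
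$$X_i^j\text{ has conditional mean }\theta_i\text{ and conditional variance at most }\tau_j^2. \tag{5}$$
In the same way, $\mathbb E_k(g_j-\langle\theta,w_j\rangle)^2\le3V_k/(\rho^2n_j^2)\le\tau_j^2$.

**Decomposition.** The blocks $B_1,\dots,B_J$ partition the coordinates, and $w_j$ is a unit vector supported on $B_j$. Hence
$$\|z-\theta\|^2=\sum_jA_j+\sum_j(g_j-\langle\theta,w_j\rangle)^2,\qquad A_j=\|\theta_{B_j}-\langle\theta,w_j\rangle w_j\|^2 .$$
Here $A_j$ is the squared distance from $\theta_{B_j}$ to a line that contains both $0$ and $X^j_{B_j}$. Therefore
$$A_j\le\min\big\{\|\theta_{B_j}\|^2,\ \|X^j-\theta_{S_j}\|^2\big\}. \tag{6}$$

**Levels with $d_j<8s$.** By (5) and the second bound in (6),
$$\mathbb E_kA_j\le d_j\tau_j^2\le8\min\{s,d_j\}\tau_j^2.$$

**Levels with $d_j\ge8s$.** Let $H$ be the set of indices of the $s$ entries of $\theta$ of largest magnitude. The set $S_{j+1}\setminus H$ has at least $\lfloor d_j/2\rfloor-s\ge d_j/4$ elements. Their estimates are at least as large in magnitude as every estimate in $B_j$. So for each $i\in B_j$,
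$$(X_i^j)^2\le\frac4{d_j}\sum_{i'\in S_j\setminus H}(X_{i'}^j)^2 .$$
Using $\theta_i^2\le2(X_i^j-\theta_i)^2+2(X_i^j)^2$, we obtain
$$\|\theta_{B_j\cap H}\|^2\le2\sum_{i\in S_j\cap H}(X_i^j-\theta_i)^2+\frac{8s}{d_j}\sum_{i\in S_j\setminus H}(X_i^j)^2 .$$
By (5), the right side has expectation at most $10s\tau_j^2+8s\Delta_s^2/d_j$.

Since $d_j\ge2d_{j+1}$, the sum of $8s/d_j$ over these levels is at most $2$. Also $\sum_j\|\theta_{B_j\setminus H}\|^2\le\Delta_s^2$. By the first bound in (6), the sum of $\mathbb E_kA_j$ over these levels is at most $3\Delta_s^2$ plus the sum of $10s\tau_j^2$ over the same levels.

**Summation.** Combining the estimates gives
$$\mathbb E_k\|z-\theta\|^2\le3\Delta_s^2+11\sum_{j=1}^J\min\{s,d_j\}\,\tau_j^2 .$$
Let $j_0=\lceil\log_2(d/s)\rceil+1$, so that $j_0\le CL$ and $d_j\le s2^{j_0-j}$. Then
$$\sum_j\min\{s,d_j\}\,j^2\le sj_0^3+s\sum_{i\ge1}2^{-i}(j_0+i)^2\le CsL^3$$
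and
$$\sum_j\min\{s,d_j\}\,j^4d_j\le sd\sum_{j\ge1}j^42^{1-j}\le Csd .$$
Substituting the definition of $\tau_j^2$ proves the lemma. ∎

### B.2 Proof of Lemma 4.3

Both $\varepsilon_{k+1}$ and $m_{k+1}$ are determined by $\mathcal G$. Since $\xi\perp\hat u$, every probe in the test has $\|x_\pm\|=\sqrt{4+\rho_k^2}$, whatever the value of $\xi$. By (2),
$$D=\langle\theta,\xi\rangle+\bar\zeta,$$
where $\bar\zeta$ is independent of $\xi$ given $\mathcal G$. By (4), $\bar\zeta$ has mean zero and variance at most $3V_k/(\rho_k^2n^2)$.

The component of $\theta$ orthogonal to $\hat u$ has norm $\mu\varepsilon_{k+1}$. So $\langle\theta,\xi\rangle$ is distributed as $\mu\varepsilon_{k+1}Z$, where $Z$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Since $\mathbb EZ^2=1/(d-1)\le2/d$, the second claim follows.

For $d\ge4$, the density of $Z$ on $[-1,1]$ satisfies
$$\frac{\Gamma(\frac{d-1}2)}{\sqrt\pi\,\Gamma(\frac{d-2}2)}(1-x^2)^{(d-4)/2}\le\sqrt{\frac{d-2}{2\pi}}\le\frac{\sqrt d}2,$$
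where we used $\Gamma(a+\frac12)\le\sqrt a\,\Gamma(a)$. The first claim is trivial if $\varepsilon_{k+1}=0$. Otherwise, given $\bar\zeta$, the test passes only if $Z$ lies in a fixed interval of length $2\rho_km_{k+1}/(\sqrt d\,\mu\varepsilon_{k+1})$. This has probability at most $\rho_km_{k+1}/(\mu\varepsilon_{k+1})$. ∎

### B.3 Proof of Lemma 4.4

We drop the index $k$ from $u,\rho,\varepsilon,\chi,m,\Phi$ and use primes for the index $k+1$.

**Case 1: $\varepsilon>256\rho$.** Here $\Phi=\varepsilon^3/\rho$, so
$$\varepsilon^2\le\Phi/256,\qquad\rho^2\le\Phi/256^3 .$$
Also $256\rho<1$, and $\varepsilon'\le3\varepsilon$ by Lemma B.1(c).

If the test fails, then $\rho'=256\rho$ and
$$\Phi'\le\max\Big\{256^2\rho^2,\ \frac{27\varepsilon^3}{256\rho}\Big\}\le\frac{27}{256}\Phi .$$

If it passes, then $\Phi'\le\rho^2/16+4\varepsilon'^3/\rho$. Lemma 4.3, together with $m'\le\mu+|\chi'|$ and $\varepsilon'\le1$, gives
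$$\mathbb E[\mu\Phi'\,\mathbf 1\{\text{pass}\}\mid\mathcal G]\le\frac{\mu\rho^2}{16}+4\varepsilon'^2m'\le\frac{\mu\rho^2}{16}+36\mu\varepsilon^2+4|\chi'|\le\frac{37}{256}\mu\Phi+4|\chi'| .$$
Adding the two bounds and using Lemma B.1(d), we get $\mathbb E_k[\mu\Phi']\le\mu\Phi/4+64\gamma_k$.

**Case 2: $\varepsilon\le256\rho$.** Now $\varepsilon'\le768\rho$ and $\rho/4\le\rho'\le256\rho$. So in every outcome,
$$\Phi'\le C_1\rho^2,\qquad C_1=4\cdot768^3. \tag{7}$$
If $|\chi|>\mu\rho^2$, then (7) gives $\mu\Phi'\le C_1|\chi|$ and the lemma holds. Assume therefore that $|\chi|\le\mu\rho^2$. Lemma B.1(a) and (b) give
$$\|\theta-mu\|^2\le(256^2+1)\mu^2\rho^2,\qquad\|u-v\|\le363\rho. \tag{8}$$

Consider the events
$$\mathcal E_1=\{\|z-\theta\|\le\mu\rho/8\},\qquad\mathcal E_2=\{|\chi'|\le\mu/4\},\qquad\mathcal E_3=\{\sqrt d\,|D|\le\mu\rho/2\}.$$
On $\mathcal E_1$ we have $z\ne0$, and (3) gives $\|z/\|z\|-v\|\le2\|z-\theta\|/\mu\le\rho/4$. By (8) the proposal is accepted, so
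$$\varepsilon'\le2\|z-\theta\|/\mu\le\rho/4. \tag{9}$$
On $\mathcal E_1\cap\mathcal E_2$ we also have $m'\ge\mu\sqrt{1-\varepsilon'^2}-|\chi'|\ge\mu/2$. Hence on $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ the test passes, $\varepsilon'\le\rho'=\rho/4$, and $\Phi'=\rho^2/16$.

By Markov's inequality and Lemma B.1(d),
$$\mathbb P_k(\mathcal E_1^c)\le\frac{64\,\mathbb E_k\|z-\theta\|^2}{\mu^2\rho^2},\qquad\mathbb P_k(\mathcal E_2^c)\le\frac{16V_k}{\mu^2n^2}.$$
The event $\mathcal E_1$ is determined by $\mathcal G$. So Markov's inequality, Lemma 4.3 and (9) give
$$\mathbb P_k(\mathcal E_1\cap\mathcal E_3^c)\le\frac4{\mu^2\rho^2}\Big(8\,\mathbb E_k\|z-\theta\|^2+\frac{3dV_k}{\rho^2n^2}\Big).$$
We add the three bounds and use Lemma 4.2, (8) and $\rho\le1$ to obtain
$$\mathbb P_k(\mathcal E^c)\le C\Big(\frac{\Delta_s^2}{\mu^2\rho^2}+\frac{sL^3}n+\alpha^2\Big),\qquad\alpha=\frac{\sqrt{sdV_k}}{\mu\rho^2n}.$$

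A probability is at most one, so each term in the parentheses may be capped at one. Since $\mu\rho^2\le1$,
$$\mu\rho^2\min\{1,\alpha^2\}\le\mu\rho^2\min\{1,\alpha\}\le\min\{1,\sqrt{sdV_k}/n\}\le16\gamma_k .$$
Using (7) on $\mathcal E^c$, we conclude that for an absolute constant $C_2$,
$$\mathbb E_k[\mu\Phi']\le\frac{\mu\rho^2}{16}+C_2\Big(\frac{\Delta_s^2}\mu+\gamma_k\Big)+C_2\,\mu\rho^2\min\Big\{1,\frac{sL^3}n\Big\}.$$
Set $C_0=128C_2$. The last term is at most $\mu\rho^2/8$ if $2^k\ge C_0sL^3$, and at most $C_2$ otherwise. Since $\rho^2\le\Phi$, the lemma follows. ∎

### B.4 Proof of Theorem 4.1

The function $s\mapsto s\log(ed/s)$ is increasing on $[1,d]$, and $L\ge1$. Hence
$$2^{k_0}\le32J\le C\log(ed)\le CsL^3 .$$
Each round has regret at most $2$, so the rounds before epoch $k_0$ cost at most $CsL^3$. We may thus assume $K\ge k_0$.

Every action $a$ in epoch $k$ is a unit vector within $513\rho_k$ of $u_k$. By (1) and Lemma B.1(b), its regret is at most
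$$\mu\|u_k-v\|^2+\mu\|a-u_k\|^2\le C\mu\Phi_k+4|\chi_k| .$$
With $F_k=2^k\,\mathbb E[\mu\Phi_k]$, this gives
$$R(T)\le CsL^3+C\sum_{k=k_0}^KF_k+4\sum_{k=k_0}^K2^k\,\mathbb E|\chi_k|. \tag{10}$$
Since $|\chi_{k_0}|\le1$, Lemma B.1(d) yields
$$\sum_{k=k_0}^K2^k\,\mathbb E|\chi_k|\le2^{k_0}+32\sum_{k=0}^K2^k\gamma_k. \tag{11}$$

We have $F_{k_0}\le2^{k_0}$, and by Lemma 4.4,
$$F_{k+1}\le\frac{F_k}2+C2^k\Big(\mathbb E|\chi_k|+\gamma_k+\frac{\Delta_s^2}\mu+\mathbf 1\{2^k<C_0sL^3\}\Big).$$
Sum over $k_0\le k<K$ and move $\frac12\sum_kF_k$ to the left side. Using (11) and $\sum_{k\le K}2^k\le2T$, we get
$$\sum_{k=k_0}^KF_k\le C\Big(sL^3+\sum_{k=0}^K2^k\gamma_k+\frac{T\Delta_s^2}\mu\Big).$$
Since $2^k\gamma_k=\min\{2^k,\sqrt{sdV_k}\}$, substitution into (10) proves the first claim. The second follows from $\sum_{k=0}^K\sqrt{V_k}\le\sqrt{(K+1)V}$. ∎

## Appendix C. Lower Bounds

For each part of Theorem 5.1, we choose a prior on $s$-sparse vectors and bound the average regret $\bar R$ from below.

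### C.1 Proof of Theorem 5.1(a)

Let $p=\lfloor d/s\rfloor\ge d/(2s)$ and $\mu=\min\{1,\frac13\sigma_Ts\sqrt{p/T}\}$. Take $s$ disjoint blocks of $p$ coordinates. Independently in each block, let $v$ have one nonzero entry $\pm1/\sqrt s$, with uniform position and sign. Set all other entries to zero and let $\theta=\mu v$. Writing a superscript $b$ for the restriction to block $b$, (1) gives
$$\bar R\ge\frac\mu2\sum_{b=1}^s\mathbb E\sum_{t=1}^T\|a_t^b-v^b\|^2. \tag{12}$$

Fix $b$ and condition on the other blocks. For each of the $2p$ possible values $w$ of $v^b$, define
$$\mathcal A_w=\Big\{\sum_t\|a_t^b-w\|^2\le\frac T{4s}\Big\}.$$
Distinct values of $w$ are at distance at least $\sqrt{2/s}$. By the triangle inequality in $\mathbb R^{pT}$, the events $\mathcal A_w$ are disjoint, and each implies $\sum_t\|a_t^b\|^2\le9T/(4s)$.

Modify the policy so that it switches permanently to the zero action just before $\sum_t\|a_t^b\|^2$ would exceed $9T/(4s)$. Let $\mathcal A_w'$ be the event that the modified policy never switches and $\mathcal A_w$ occurs. It has the same probability as $\mathcal A_w$ has under the original policy.

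Let $P_w$ be the joint law of the modified policy's randomness and rewards when $v^b=w$. Let $P_0$ be this law when block $b$ of $\theta$ is zero. By the chain rule for relative entropy and $\sigma_t\ge\sigma_T$,
$$\frac1{2p}\sum_w\mathrm{KL}(P_0\,\|\,P_w)=\sum_t\frac{\mu^2\,\mathbb E_{P_0}\|a_t^b\|^2}{2\sigma_t^2sp}\le\frac{9\mu^2T}{8\sigma_T^2s^2p}\le\frac18 .$$
Disjointness, Pinsker's inequality and Jensen's inequality give
$$\frac1{2p}\sum_wP_w(\mathcal A'_w)\le\frac1{2p}+\frac14\le\frac34 .$$
Each expectation in (12) is therefore at least $T/(16s)$. Thus
$$\bar R\ge\frac{\mu T}{32}\ge\frac1{136}\min\{T,\sigma_T\sqrt{sdT}\}.\qquad∎$$

### C.2 Proof of Theorem 5.1(b)

**The prior.** Let $p=s-1$ and $h=1/(2\sqrt p)$. Draw $x\in[-h,h]^p$ with independent coordinates of density $h^{-1}\cos^2(\pi x_i/(2h))$. Each coordinate has Fisher information $\pi^2/h^2=4\pi^2p$, and $\|x\|\le1/2$. Set
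$$\theta(x)=\big(x,\sqrt{1-\|x\|^2},0,\dots,0\big).$$
This is an $s$-sparse unit vector. Its Jacobian $G$ satisfies $G^\top\theta=0$ and $\|G\|_{\mathrm{op}}^2=1/(1-\|x\|^2)\le4/3$. Let $r_t$ be the average regret of round $t$. By (1),
$$\mathbb E\|G^\top a_t\|^2=\mathbb E\|G^\top(a_t-\theta)\|^2\le\frac83r_t. \tag{13}$$

**Regret and information.** We apply the van Trees argument (Gill and Levit, 1995). Let $f$ be the joint density of $(x,y_1,\dots,y_{t-1})$ given the policy's randomness. The score $\nabla_x\log f$ is the score of the prior plus $\sum_{\tau<t}\eta_\tau G^\top a_\tau/\sigma_\tau^2$. These terms are orthogonal in $L^2$, because $\eta_\tau$ is centered and independent of $x$, $a_\tau$ and the past. By (13),
$$\mathbb E\|\nabla_x\log f\|^2\le4\pi^2p^2+\frac83\sum_{\tau<t}\frac{r_\tau}{\sigma_\tau^2}.$$

Let $\hat x$ consist of the first $p$ coordinates of $a_t$. The prior density vanishes on the boundary of the cube, so integration by parts gives $\mathbb E\langle\hat x-x,\nabla_x\log f\rangle=p$. Also $r_t\ge\frac12\mathbb E\|\hat x-x\|^2$ by (1). The Cauchy–Schwarz inequality and $8\pi^2<80$ now give
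$$r_t\ge\frac1{80}\Big(1+\frac1{p^2}\sum_{\tau<t}\frac{r_\tau}{\sigma_\tau^2}\Big)^{-1}. \tag{14}$$

**Selecting time scales.** For $0\le k\le K$, define
$$b_k=\min\{2^k,\ p\,\sigma_{2^k}2^{k/2}\},\qquad\ell_k=\frac{b_k^2}{p^22^k}=\min\Big\{\frac{2^k}{p^2},\ \sigma_{2^k}^2\Big\},\qquad I_k=\sum_{\tau\le2^k}\frac{r_\tau}{\sigma_\tau^2}.$$
Let $\mathcal K$ consist of $K$ and all $k<K$ with $b_{k+1}\le\frac54b_k$. For $k\notin\mathcal K$ we have $b_k<\frac45b_{k+1}$, so
$$\sum_{k=0}^Kb_k\le5\sum_{k\in\mathcal K}b_k. \tag{15}$$

If $k\in\mathcal K$ and $k<K$, then $\ell_{k+1}\le\frac{25}{32}\ell_k<2^{k+1}/p^2$. This forces $\ell_{k+1}=\sigma_{2^{k+1}}^2$. The variances are nonincreasing, so $\ell_j\le\frac{25}{32}\ell_k$ for all $j>k$. Thus $\ell_k$ decays geometrically along $\mathcal K$, and for every $\tau\le T$,
$$\sum_{k\in\mathcal K:\,2^k\ge\tau}\ell_k\le\frac{32}7\sigma_\tau^2\le5\sigma_\tau^2 .$$
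Exchanging the order of summation gives
$$\sum_{k\in\mathcal K}\ell_kI_k\le5\bar R. \tag{16}$$

**Summation.** Let $\lambda_k=\ell_kI_k/b_k$. Since $b_k\le2^k$,
$$1+\frac{I_k}{p^2}=1+\frac{\lambda_k2^k}{b_k}\le\frac{(1+\lambda_k)2^k}{b_k}.$$
There are at least $2^{k-1}$ rounds with $2^{k-1}<t\le2^k$. By (14),
$$\sum_{2^{k-1}<t\le2^k}r_t\ge\frac{b_k}{160(1+\lambda_k)}\ge\frac{b_k(1-\lambda_k)}{160}=\frac{b_k-\ell_kI_k}{160}.$$
Summing over $k\in\mathcal K$ and using (16) gives $165\bar R\ge\sum_{k\in\mathcal K}b_k$. By (15), $\bar R\ge\frac1{825}\sum_{k=0}^Kb_k$.

Finally, $b_k$ is at least the sum of $\min\{1,p\sigma_t/\sqrt t\}$ over $2^k\le t<2^{k+1}$, and $p\ge s/2$. This proves the claim. ∎

### C.3 Proof of Theorem 5.1(c)

Let $\theta$ be uniform on the unit sphere of the first $s$ coordinates. Condition on the noise and on the policy's randomness. Then $a_t$ is a function of $\langle\theta,a_1\rangle,\dots,\langle\theta,a_{t-1}\rangle$.

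Apply the Gram–Schmidt process to the projections of the actions onto these coordinates, adding an arbitrary new direction whenever an action brings none. This gives orthonormal vectors $e_1,e_2,\dots$ such that, for $t\le\min\{T,s\}$, the projection of $a_t$ lies in the span of $e_1,\dots,e_t$. Both $a_t$ and $e_t$ are determined by $\langle\theta,e_i\rangle$ for $i<t$.

Given these $t-1$ values, the remaining component of $\theta$ is uniform on a sphere in the orthogonal complement. So the variables $\langle\theta,e_i\rangle$ are distributed as coordinates of a uniform unit vector in $\mathbb R^s$, and $\langle\theta,e_t\rangle$ has conditional mean zero. Therefore
$$\mathbb E\langle\theta,a_t\rangle\le\mathbb E\Big(\sum_{i<t}\langle\theta,e_i\rangle^2\Big)^{1/2}\le\sqrt{\frac{t-1}s}.$$
Each round $t\le\min\{T,\lceil s/4\rceil\}$ thus has average regret at least $1/2$. ∎

## Appendix D. Proof of Theorem 6.1

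We use the trivial bound $R(T)\le2T$. We also use $sL^3\le C\sqrt{sd}$, which holds because $\log^3(ex)/\sqrt x$ is bounded on $[1,\infty)$.

**(i)** Here $\sum_k\sqrt{V_k}\le\sigma\sum_{k\le K}2^{k/2}\le C\sigma\sqrt T$, and $\sqrt{sd}\le\sigma\sqrt{sdT}$. Theorem 4.1 gives the upper bound, and Theorem 5.1(a) gives the lower bound.

**(ii)** For nonincreasing variances, $V_k\le2^k\sigma_{2^k}^2$. Hence
$$\min\{2^k,d\sqrt{V_k}\}\le2^k\min\{1,d\sigma_{2^k}2^{-k/2}\}\le2\sum_{2^{k-1}<t\le2^k}\min\{1,d\sigma_t/\sqrt t\}.$$
Theorem 4.1 with $s=d$ gives the upper bound. Parts (b) and (c) of Theorem 5.1 give the lower bound.

**(iii)** The assumptions imply $T\ge4$. The upper bound follows from Theorem 4.1 and $V\ge1$.

For the lower bound, first take $\sigma_t^2=V/T$. Since $T\ge\sqrt{sdV}$, Theorem 5.1(a) gives regret at least $c\sqrt{sdV}$.

Next take $\sigma_t^2=V/(tH_T)$, where $H_T=\sum_{t\le T}1/t$. These variances are nonincreasing and sum to $V$. For $t\ge\sqrt T\ge s\sqrt V$ we have $s\sigma_t/\sqrt t\le1$. Theorem 5.1(b) therefore gives regret at least
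$$c\,s\sqrt{\frac V{H_T}}\sum_{\sqrt T\le t\le T}\frac1t\ \ge\ c\,s\sqrt{V\log T}.$$
The larger of the two lower bounds is at least half their sum, which completes the proof. ∎
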